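# A Short Convergence Proof for Distributed EM Localization in NLOS Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the distributed expectation maximization (EM) algorithm of Xu, Quitin, Leng, Tay and Razul, which locates a radio transmitter from non-line-of-sight measurements. Their theorem says that the sensors almost surely reach a consensus and approach the stationary points of the likelihood. Our proof follows one scalar: the sum of the local log-likelihoods, each evaluated at the sensor's own estimate. It uses no differential equation, no derivative of the M-step and no convergence theorem from stochastic approximation. The original argument relies on two conditions that its statement does not display, namely interior maximizers and stable iterates. We need the first only at cluster points, and show that it cannot be dropped. We prove the second when the feasible region is bounded, and keep it as a hypothesis otherwise.

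**Index Terms.** Target localization, expectation maximization, gossip algorithm, almost sure convergence.

## I. Introduction

A wireless sensor network can locate a non-cooperative transmitter from time-difference-of-arrival (TDOA) and angle-of-arrival (AOA) measurements. In a non-line-of-sight (NLOS) environment, these measurements also depend on the orientations of unknown scatterers. Xu et al. [1] treat the orientations as latent variables and estimate the target location with an EM algorithm that needs no fusion center. Each sensor averages two summary statistics with its neighbors, and then updates the target location, the AOA at a reference sensor, and its own AOA.

The convergence proof in [1] compares the average statistics with an ordinary differential equation (ODE). It verifies a Lyapunov inequality by implicitly differentiating the M-step, and then appeals to the stochastic approximation arguments of [3] and [5]. In this work, we argue directly with the likelihood.

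### A. Main Contributions

- We prove the convergence theorem of [1] from the EM inequality and the optimality condition for a concave quadratic. Beyond elementary analysis, we use only Sard's theorem and the convergence of $L^2$-bounded martingales.
- We include each sensor's update of its own AOA, which is not damped by the step size. The appendix of [1] treats the statistics as functions of the shared parameters alone, and so leaves this update out.
- We allow maximizers on the boundary of the feasible set, and show by example that the gradient of the likelihood need not vanish in that case.

### B. Related Works

The EM algorithm is due to [2]. Online EM with averaged statistics is analyzed in [3], and a gossip version appears in [4]. Distributed stochastic approximation with random weights is studied in [5], [6]. Both [3, Theorem 5] and [5, Theorem 1] assume stable iterates and a topologically small set of critical values of the Lyapunov function. The former also needs a continuously differentiable M-step, and the latter needs the ratio of successive step sizes to tend to one. Later federated and decentralized surrogate methods [7], [8] use different updates. We know of no other proof of the theorem in [1].

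Several of our ingredients are borrowed. The mean-square contraction and the martingale decomposition of the average in Lemma 1 follow [5]. Combining vanishing steps with a discrete set of fixed points is a classical device for EM [9]. The closing level-crossing argument goes back to Nurminskii [10], and its use with step-size windows and Sard-type conditions is standard [11], [12]. Our contribution is to apply these tools to the likelihood at the *local* estimates. With that choice, the undamped AOA updates can only increase the quantity being tracked.

Sections II and III recall the model and the algorithm. Section IV states the theorem and outlines its proof. Section V examines boundary maximizers, and Section VI concludes. The complete proof is in Appendix A.

*Notations*: $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $d(x,\mathcal E)$ is the distance from $x$ to a set $\mathcal E$. Unless stated otherwise, $i$ and $j$ range over $2,\dots,N$, and $\langle\cdot\rangle$ is the average over these nodes. We write $\mathbf 1$ for the all-ones vector and $P=I-\mathbf 1\mathbf 1^T/(N-1)$. The constant $C$ may change from line to line.

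## II. System Model

There are $N$ sensors at known positions $p_1,\dots,p_N\in\mathbb R^2$, and a target at $q$. The signal reaches sensor $i$ with AOA $\theta_i$, after one reflection from a scatterer with orientation $\gamma_i$. The path length is $g(\theta_i,\gamma_i)^T(q-p_i)$, where

$$g(\theta,\gamma)=\frac{[\cos\gamma,\ \sin\gamma]^T}{\cos(\theta-\gamma)}.$$

Sensor 1 is the reference, and $\gamma_1$ is known. Each other $\gamma_i$ is latent, with prior $p(\gamma)>0$ on a finite set $\Gamma$. Sensor $i$ measures a TDOA $\tilde d_{i1}$ with an independent Gaussian error of variance $\sigma_i^2$. For $x=(q,\theta_1,\dots,\theta_N)$, define

$$r_i(\gamma,x)=\tilde d_{i1}-g(\theta_i,\gamma)^T(q-p_i)+g(\theta_1,\gamma_1)^T(q-p_1),\qquad \psi_i(\gamma,x)=-\frac{r_i(\gamma,x)^2}{2\sigma_i^2}.$$

As in [1], the uniform AOA errors and the reflection geometry act as constraints:

$$x\in X=A\times\Theta_1\times\dots\times\Theta_N .$$

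Here $\Theta_1,\dots,\Theta_N$ are compact intervals of positive length on which the denominators above do not vanish, and $A$ is a closed convex polygon, possibly unbounded.

In [1], each node has its own region for $q$, an intersection of wedges with apex $p_i$ that depend on $\theta_i$. However, Assumption 1(b) there makes the maximizing location a function of the statistics alone. That location therefore lies in all these regions, and is also the maximizer over their intersection, which we may take as $A$.

Up to an additive constant, the log-likelihood on $X$ is

$$K(x)=\sum_iK_i(x),\qquad K_i(x)=\log\sum_{\gamma\in\Gamma}p(\gamma)e^{\psi_i(\gamma,x)}. \tag{1}$$

This formula is smooth on a neighborhood of $X$, and $K_i$ depends only on $(q,\theta_1,\theta_i)$.

## III. EM Algorithm for Target Localization

### A. The EM surrogate

Define the posterior weights and the local surrogate by

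$$\rho_i(\gamma,x')=p(\gamma)e^{\psi_i(\gamma,x')-K_i(x')},\qquad Q_i(x\mid x')=\sum_\gamma\rho_i(\gamma,x')\psi_i(\gamma,x).$$

We have $K_i(x)-K_i(x')=\log\sum_\gamma\rho_i(\gamma,x')e^{\psi_i(\gamma,x)-\psi_i(\gamma,x')}$. Jensen's inequality and differentiation at $x=x'$ give the two basic facts of EM:

$$K_i(x)-K_i(x')\ge Q_i(x\mid x')-Q_i(x'\mid x'), \tag{2}$$

$$\nabla K_i(x')=\nabla_xQ_i(x\mid x')\big|_{x=x'}. \tag{3}$$

Put $u=1/\cos(\theta_1-\gamma_1)$, $\phi_1(q)=[\operatorname{Vec}(qq^T);q]$ and $\phi_2(\theta_1)=[u^2,u]^T$. The residual $r_i$ is affine in $q$ and in $u$ separately. Expanding its square gives continuous coefficient vectors $\bar s_i(x')$ and $\bar t_i(x')$ such that

$$Q_i(x\mid x')=\begin{cases}\bar s_i(x')^T\phi_1(q)+\text{const}&\text{if $x$ differs from $x'$ only in $q$,}\\ \bar t_i(x')^T\phi_2(\theta_1)+\text{const}&\text{if $x$ differs from $x'$ only in $\theta_1$.}\end{cases} \tag{4}$$

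These are the statistics of [1]. We write $b_i=(\bar s_i,\bar t_i)$.

### B. Distributed EM algorithm

Node $i$ holds statistics $z_i^n=(s_i^n,t_i^n)$ and estimates $q_i^n,\theta_{1,i}^n,\theta_i^n$. Following Table I of [1], we let

$$x_i^n=(q_i^n,\theta_{1,i}^n,\theta_2^n,\dots,\theta_N^n).$$

Node $i$ never uses $\theta_j^n$ for $j\ne i$. These entries only place $x_i^n$ in the domain of $K$. In particular, consensus does not mean that $\theta_i^n-\theta_j^n\to0$, which is impossible when $\Theta_i$ and $\Theta_j$ are disjoint.

Given fixed feasible initial values and step sizes $\lambda_n\ge0$, iteration $n$ has three steps.

1. *Local E-step:* $\tilde z_i^n=(1-\lambda_n)z_i^{n-1}+\lambda_nb_i(x_i^{n-1})$.
2. *Gossip step:* $z_i^n=\sum_jw_n(i,j)\tilde z_j^n$.
3. *Local M-step:* $q_i^n$ maximizes $(s_i^n)^T\phi_1$ over $A$, and $\theta_{1,i}^n$ maximizes $(t_i^n)^T\phi_2$ over $\Theta_1$. Then $\theta_i^n$ maximizes $Q_i(q_i^n,\theta_{1,i}^n,\cdot\mid x_i^{n-1})$ over $\Theta_i$.

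## IV. Convergence Analysis

We restate the three assumptions of [1] in our notation.

**Assumption 1.** There are open convex sets $\mathcal S$ and $\mathcal T$ with the following properties.

(a) If $z\in\mathcal S\times\mathcal T$, $x\in X$ and $\lambda\in[0,1]$, then $(1-\lambda)z+\lambda b_i(x)\in\mathcal S\times\mathcal T$.

(b) For $(s,t)\in\mathcal S\times\mathcal T$, the functions $s^T\phi_1$ and $t^T\phi_2$ have unique maximizers $\bar q(s)\in A$ and $\bar\theta_1(t)\in\Theta_1$, and the first function is strictly concave. For $x\in X$, the function $Q_i(\bar q(s),\bar\theta_1(t),\cdot\mid x)$ has a unique maximizer in $\Theta_i$.

In [1], strict concavity is used as a consequence of uniqueness, which it is whenever $\bar q(s)$ is interior to $A$. As there, the statistics are understood to remain in $\mathcal S\times\mathcal T$, so that the M-step is defined. By (a), this holds if they start in that set and $\lambda_n\le1$.

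**Assumption 2.** $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$.

**Assumption 3.** The matrices $W_n=[w_n(i,j)]$ are independent and identically distributed, with nonnegative entries. They satisfy $W_n\mathbf 1=\mathbf 1$ and $\mathbf 1^T\mathbb E W_n=\mathbf 1^T$. The spectral norm of $\mathbb E[W_n^TPW_n]$ is $\kappa^2$, where $0\le\kappa<1$.

Let $\mathcal E=\{x\in X:\nabla K(x)=0\}$. Call a direction $v$ *free* at a point of a convex set if the point can move a little along both $v$ and $-v$ without leaving the set. Let

$$\mathcal E_X=\{x\in X:\ v^T\nabla K(x)=0\text{ for every $v$ free at $x$}\}.$$

The sets $\mathcal E_X$ and $\mathcal E$ coincide in the interior of $X$. Finally, call a run *stable* if its statistics stay in a compact subset of $\mathcal S\times\mathcal T$, which may depend on the run.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold.*

*(a) A run is stable whenever its location estimates $q_i^n$ are bounded. In particular, every run is stable if $A$ is bounded.*

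*(b) On almost every stable run,*

$$\lim_{n\to\infty}\max_{i,j}\|x_i^n-x_j^n\|=0\qquad\text{and}\qquad\lim_{n\to\infty}d(x_i^n,\mathcal E_X)=0\quad\text{for all }i.$$

*The components of each cluster point of $(x_i^n)$ are maximizers of the kind in Assumption 1(b). If these maximizers are interior to their domains, then $\lim_{n\to\infty}d(x_i^n,\mathcal E)=0$ for all $i$.*

This contains Theorem 1 of [1], with the two conditions behind its proof made explicit.

- *Interior maximizers.* The remark after Assumption 1 in [1] sets boundary maximizers aside, and the proof there equates the M-step gradients to zero. We need this only at cluster points.
- *Stability.* The printed statement does not list stability, but the results of [3] and [5] on which its proof rests assume it. Part (a) proves it for bounded $A$. For unbounded $A$, we do not prove that the location estimates stay bounded, and this remains a hypothesis.

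The proof of part (b), given in Appendix A, has four steps.

(i) Up to a vanishing error, the statistics of all nodes agree and move along their average drift.

(ii) The quantity $L_n=\sum_iK_i(x_i^n)$ can decrease only slowly.

(iii) If $L_n$ gains essentially nothing over a sequence of short windows, then their starting points approach $\mathcal E_X$.

(iv) If $L_n$ oscillated, (iii) would make every level it repeatedly crosses a critical value, contrary to Sard's theorem. So $L_n$ converges, and (iii) then applies to all windows.

## V. Boundary Maximizers

The following proposition is not used in the proof of Theorem 1. It explains why the theorem requires interior maximizers for convergence to $\mathcal E$, and why it does so only at cluster points.

**Proposition 1.** *(a) Assumptions 1–3 can hold with $A$ bounded and $\mathcal E=\emptyset$.*

*(b) Under Assumption 1, the maximizers $\bar q(s)$ and $\bar\theta_1(t)$ cannot both be interior for every $(s,t)\in\mathcal S\times\mathcal T$.*

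*Proof.* (a) Take any admissible step sizes and weights. Place all sensors at the origin, and let

$$\gamma_1=0,\quad\Gamma=\{0^\circ,10^\circ\},\quad\Theta_1=[20^\circ,30^\circ],\quad\Theta_i=[40^\circ,50^\circ],\quad\tilde d_{i1}=10,\quad A=[4,5]\times[0,1].$$

Let $\mathcal S$ and $\mathcal T$ consist of the coefficient vectors of strictly concave quadratics in $q$ and in $u$. The two vectors $g(\theta_i,\gamma)-g(\theta_1,0)$, $\gamma\in\Gamma$, are linearly independent, and $\partial r_i/\partial u\ge4$. Hence Assumption 1(a) holds. The first two maximizers are unique by strict concavity, since $u$ is injective on $\Theta_1$.

On $X$ we have $r_i\ge14-\sqrt{26}/\cos50^\circ>0$ and $\partial r_i/\partial\theta_i<0$, so $\partial\psi_i/\partial\theta_i>0$. The third maximizer is therefore always $50^\circ$, and $\partial K/\partial\theta_i>0$ throughout $X$.

(b) Suppose that $\bar q(s)$ is always interior. Take $x\in X$ with $\theta_1$ an endpoint of $\Theta_1$, and let $s=\bar s_2(x)\in\mathcal S$. On the line $q=p_2+R[\cos\theta_2,\sin\theta_2]^T$, we have $g(\theta_2,\gamma)^T(q-p_2)=R$ for every $\gamma$. So all residuals of node 2 equal one affine function of $R$, which is nonconstant by strict concavity.

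The point $q'$ where they vanish maximizes $s^T\phi_1$ over the plane, so $q'=\bar q(s)\in A$. Let $x'$ be $x$ with $q$ replaced by $q'$. All residuals of node 2 vanish at $x'$, so $\bar\theta_1(\bar t_2(x'))$ is the endpoint $\theta_1$. ∎

Thus convergence to $\mathcal E$ can fail without a condition on the boundary, while interiority for all statistics conflicts with Assumption 1. Theorem 1 avoids both problems. Moreover, its part (b) uses Assumption 1(a) only to keep the M-step defined, so it also applies to smaller sets $\mathcal S$ and $\mathcal T$ on which all maximizers are interior.

## VI. Conclusion

We have proved consensus and stationarity for the distributed EM algorithm of [1] by tracking the likelihood at the local estimates. The argument treats all three M-step updates and allows active constraints. When the feasible region is bounded, it needs no stability hypothesis.

## Appendix A. Proof of Theorem 1

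We use two classical results. A martingale bounded in $L^2$ converges almost surely [13]. The critical values of a $C^\infty$ real function on an open subset of $\mathbb R^d$ form a Lebesgue null set (Sard's theorem [14]).

A stable run has bounded location estimates, because the quadratics $s^T\phi_1$ are uniformly strongly concave on compact subsets of $\mathcal S$. So in both parts of the theorem, the estimates stay in a compact set $X_0\subset X$.

Let $\mathcal B$ be the convex hull of $\bigcup_ib_i(X_0)$, which is compact. The distance to $\mathcal B$ is a convex function. Hence, once $\lambda_n\le1$,

$$\max_id(z_i^n,\mathcal B)\le(1-\lambda_n)\max_id(z_i^{n-1},\mathcal B).$$

Since $\sum_n\lambda_n=\infty$, the statistics are bounded and their cluster points lie in $\mathcal B$. Assumption 1(a) with $\lambda=1$ gives $\mathcal B\subset\mathcal S\times\mathcal T$. This proves part (a), and we turn to part (b).

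### A. The gossip step

Write $\tau(l,m)=\sum_{n=l+1}^m\lambda_n$. Let $Z_n$ and $H_n$ be the matrices with rows $z_i^n$ and $b_i(x_i^{n-1})-z_i^{n-1}$, so that $Z_n=W_n(Z_{n-1}+\lambda_nH_n)$.

**Lemma 1.** *On almost every stable run, there are a constant $C$ and positive numbers $\varepsilon_l\to0$ such that, for all $m\ge l\ge1$ and all $i,j$,*

$$\|z_i^m-z_j^m\|\le\varepsilon_l, \tag{5}$$

$$\sum_{n=l+1}^m\|z_i^n-z_i^{n-1}\|\le C\tau(l,m)+\varepsilon_l, \tag{6}$$

$$\Big\|z_i^m-z_i^l-\sum_{n=l+1}^m\lambda_n\langle H_n\rangle\Big\|\le\varepsilon_l. \tag{7}$$

*Proof.* For an integer $R$, run the same linear recursion with each input $b_i(x_i^{n-1})$ replaced by zero when its norm exceeds $R$. Every stable run is unchanged for some $R$. Since the recursion takes convex combinations once $\lambda_n\le1$, we may therefore assume that $\|H_n\|\le C$ with $C$ deterministic.

Let $\mathbb E_n$ denote expectation given $W_1,\dots,W_{n-1}$, which determine $Z_{n-1}$ and $H_n$. Put $\delta_n=\|PZ_n\|$. Since $PW_n=PW_nP$, Assumption 3 and convexity give

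$$\mathbb E_n\delta_n^2\le(\kappa\delta_{n-1}+C\lambda_n)^2\le\kappa\delta_{n-1}^2+\frac{C^2\lambda_n^2}{1-\kappa}. \tag{8}$$

Taking expectations and summing gives $\sum_n\mathbb E\delta_n^2<\infty$, so $\delta_n\to0$ almost surely. Next,

$$Z_n-Z_{n-1}=(W_n-I)PZ_{n-1}+\lambda_nW_nH_n. \tag{9}$$

This matrix has norm at most $C(\delta_{n-1}+\lambda_n)$. Its average row has conditional mean $\lambda_n\langle H_n\rangle$, because $\mathbf 1^T\mathbb EW_n=\mathbf 1^T$. Hence

$$\xi_n=\langle Z_n-Z_{n-1}\rangle-\lambda_n\langle H_n\rangle\qquad\text{and}\qquad\zeta_n=\delta_n-\mathbb E_n\delta_n$$

are martingale differences with summable second moments, and both series converge almost surely. For a large constant $C'$, set

$$\varepsilon_l=\frac1l+C'\sup_{m\ge l}\Big(\delta_m+\Big\|\sum_{n=l+1}^m\xi_n\Big\|+\Big|\sum_{n=l+1}^m\zeta_n\Big|\Big).$$

Then $\varepsilon_l\to0$, and (5) and (7) hold. By (8) and Jensen's inequality, $\delta_n\le\kappa\delta_{n-1}+C\lambda_n+\zeta_n$. Summing gives

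$$(1-\kappa)\sum_{n=l+1}^m\delta_{n-1}\le\delta_l+C\tau(l,m)+\sum_{n=l+1}^m\zeta_n ,$$

which with (9) proves (6). ∎

Fix such a run. The rest of the proof is deterministic.

### B. The M-step and consensus

The functions $K_i$, $Q_i$ and $b_i$ depend on $\theta_1$ only through $u$. We therefore use the variable $y=(q,u)$, which ranges over the convex polyhedron $Y=A\times u(\Theta_1)$. For $z=(s,t)$, put

$$f_z(y)=s^T\phi_1(q)+t_1u^2+t_2u.$$

This function is linear in $z$, and the estimate $y_i^n$ maximizes $f_{z_i^n}$ over $Y$. By (3) and (4),

$$\nabla_yK_i(x)=\nabla f_{b_i(x)}(y). \tag{10}$$

The first entry of $\bar t_i(x)$ is $-(\partial r_i/\partial u)^2/(2\sigma_i^2)$, which is negative unless $\bar t_i(x)=0$. This property passes to convex combinations. Each cluster point $(s,t)$ of the statistics lies in $\mathcal B\cap(\mathcal S\times\mathcal T)$, and $0\notin\mathcal T$ by uniqueness, so $t_1<0$. Hence there is $\mu>0$ such that $\nabla^2f_{z_i^n}\preceq-\mu I$ for all $i$ and all large $n$.

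Let $z,z'$ be two such statistics, with maximizers $y,y'$. Optimality gives $\nabla f_z(y)^T(y'-y)\le0\le\nabla f_{z'}(y')^T(y'-y)$. Strong concavity of $f_{z'}$ then yields, for every $\alpha\ge0$,

$$\mu\|y'-y\|^2\le\big(\nabla f_{z'}(y)-\alpha\nabla f_z(y)\big)^T(y'-y). \tag{11}$$

With $\alpha=1$, this gives $\|y'-y\|\le C\|z'-z\|$. So for large $l$, the bounds (5) and (6) also hold for the $y_i^n$, up to a constant factor.

The map $\bar\theta_1$ is continuous, being the unique maximizer of a continuous function over a compact interval. By stability and (5), $\theta_{1,i}^n-\theta_{1,j}^n\to0$. Together with $y_i^n-y_j^n\to0$, this proves consensus.

Now let $L_n=\sum_iK_i(x_i^n)$. By (2),

$$L_n-L_{n-1}\ge\sum_i(D_i^n+G_i^n), \tag{12}$$

where

$$\begin{aligned}D_i^n&=Q_i(y_i^n,\theta_i^{n-1}\mid x_i^{n-1})-Q_i(y_i^{n-1},\theta_i^{n-1}\mid x_i^{n-1}),\\ G_i^n&=Q_i(y_i^n,\theta_i^n\mid x_i^{n-1})-Q_i(y_i^n,\theta_i^{n-1}\mid x_i^{n-1}).\end{aligned}$$

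Here $|D_i^n|\le C\|y_i^n-y_i^{n-1}\|$, and $G_i^n\ge0$ by the choice of $\theta_i^n$. We need one more fact about this last update.

**Lemma 2.** *Fix $y\in Y$. The set $F_i(y)$ of those $\theta\in\Theta_i$ that uniquely maximize $Q_i(y,\cdot\mid y,\theta)$ is finite.*

*Proof.* As functions of $\theta$, the residuals have the form $a-c_\gamma/\cos(\theta-\gamma)$, with $a$ and $c_\gamma$ real. If all $c_\gamma$ vanish, no maximizer is unique and $F_i(y)$ is empty.

Otherwise, take $\gamma$ with $c_\gamma\ne0$. The sum $e^{K_i(y,\theta)}$ in (1) is holomorphic in $\theta$ outside a discrete subset of $\mathbb C$. At $\theta=\gamma+\pi/2+\eta\sqrt{-1}$, its $\gamma$-term has modulus

$$p(\gamma)\exp\Big(\frac{c_\gamma^2/\sinh^2\eta-a^2}{2\sigma_i^2}\Big),$$

which tends to infinity as $\eta\to0$. An orientation congruent to $\gamma$ modulo $\pi$ contributes the same exponential, and all other terms stay bounded. So the sum is nonconstant, and its derivative has finitely many zeros in $\Theta_i$. By (3), each point of $F_i(y)$ is such a zero or an endpoint of $\Theta_i$. ∎

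### C. Windows without gain

For each $l$, let $m=m(l)$ be the first index with $\tau(l,m)\ge\sqrt{\varepsilon_l}$, and write $\tau=\tau(l,m)$. We call $\{l,\dots,m\}$ the window at $l$. By Assumption 2, $\tau\to0$ and $\varepsilon_l=o(\tau)$ as $l\to\infty$.

By (6), the paths of $z_i^n$ and $y_i^n$ over the window have length $O(\tau)$. Summing (12) therefore gives

$$L_k-L_l\ge\sum_{n=l+1}^k\sum_iG_i^n-C\tau\ge-C\tau\qquad(l\le k\le m). \tag{13}$$

**Proposition 2.** *Suppose that $x_2^l\to x^*$ and $L_m-L_l\le\varepsilon_l$ along a subsequence of indices $l$. Then $x^*\in\mathcal E_X$, and its components are maximizers as in Assumption 1(b).*

*Proof.* All limits are along the subsequence. By stability, we may assume that $z_2^l\to(s^*,t^*)\in\mathcal S\times\mathcal T$. Then $q^*=\bar q(s^*)$ and $\theta_1^*=\bar\theta_1(t^*)$. Also, $y_i^n\to y^*$ uniformly over the window.

*The local angles.* By (13), $G_i^n\to0$ uniformly over the window. Let $(\theta,\theta')$ be any limit of pairs $(\theta_i^{n-1},\theta_i^n)$ with $l<n\le m$. Then $\theta'$ maximizes $Q_i(y^*,\cdot\mid y^*,\theta)$. So does $\theta$, because $G_i^n\to0$. Uniqueness gives $\theta=\theta'\in F_i(y^*)$.

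Thus, uniformly over the window, $\theta_i^n$ takes vanishing steps and approaches the finite set $F_i(y^*)$. It must therefore stay near a single point of that set, namely $\theta_i^*$. Consequently $x_i^n\to x^*$ uniformly over the window, and $\theta_i^*$ maximizes $Q_i(y^*,\cdot\mid x^*)$. By (3), $\partial K/\partial\theta_i$ vanishes at $x^*$ if $\theta_i^*$ is interior.

*The shared parameters.* Write $z,y$ for the values at node 2 at time $l$, and $z',y'$ for those at time $m$. Put $h=\nabla_yK(x^*)/(N-1)$. By the mean value theorem and (3), uniformly over the window,

$$D_i^n=\big(\nabla_yK_i(x^*)+o(1)\big)^T(y_i^n-y_i^{n-1}).$$

Sum (12) over the window. The paths have length $O(\tau)$, and by (5) their endpoints at different nodes agree up to $o(\tau)$. Hence

$$(N-1)\,h^T(y'-y)\le L_m-L_l+o(\tau)\le o(\tau). \tag{14}$$

Over the window, $\langle H_n\rangle=\langle b_i(x^*)\rangle-z+o(1)$. So (7) gives $z'-(1-\tau)z=\tau\langle b_i(x^*)\rangle+o(\tau)$. By linearity and (10),

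$$\nabla f_{z'}(y)-(1-\tau)\nabla f_z(y)=\tau h+o(\tau). \tag{15}$$

Apply (11) with $\alpha=1-\tau$. By (14), (15) and $\|y'-y\|=O(\tau)$, its right side is at most $o(\tau^2)$. Thus $y'-y=o(\tau)$, and (15) becomes

$$\nabla f_{z'}(y')-(1-\tau)\nabla f_z(y)=\tau h+o(\tau). \tag{16}$$

Let $v$ be free at $y^*$ in $Y$. Since $Y$ is a polyhedron, $v$ is also free at the nearby points $y$ and $y'$. These points are maximizers, so both gradients in (16) are orthogonal to $v$. Dividing by $\tau$ gives $v^Th=0$.

Finally, suppose that $\theta_1^*$ is interior to $\Theta_1$. Then either $u^*$ is interior to $u(\Theta_1)$, so that $\partial K/\partial u=0$, or else $du/d\theta_1=0$. In both cases $\partial K/\partial\theta_1=0$ at $x^*$. Hence $x^*\in\mathcal E_X$. ∎

### D. Convergence of the likelihood

The polyhedron $X$ has finitely many faces. Each point of $\mathcal E_X$ is a vertex, or a critical point of $K$ restricted to the relative interior of a face. By Sard's theorem, $K(\mathcal E_X)$ is a null set.

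Suppose that the bounded sequence $L_n$ does not converge. Choose

$$\liminf_nL_n<a<c<\limsup_nL_n,\qquad c\notin K(\mathcal E_X).$$

There are infinitely many $l$ such that $L_l\ge c$ and the sequence then stays below $c$ until it has fallen below $a$. By (13), for large $l$ it cannot fall below $a$ within the window at $l$. Therefore

$$L_m<c\le L_l\le L_m+C\tau .$$

Along these indices, $L_m-L_l<0$ and $L_l\to c$. Pass to a subsequence with $x_2^l\to x^*$. Consensus gives $K(x^*)=c$, and Proposition 2 gives $x^*\in\mathcal E_X$. This contradicts the choice of $c$.

So $L_n$ converges. Lemma 1 remains true if we add $\sup_{k\ge l}|L_k-L_l|$ to $\varepsilon_l$. With the windows defined by this new sequence, $L_m-L_l\le\varepsilon_l$ for every $l$. Proposition 2 now applies to every cluster point of $(x_2^n)$, and by consensus to every cluster point of each $(x_i^n)$.

These sequences are bounded, so $d(x_i^n,\mathcal E_X)\to0$. If the maximizers that make up the cluster points are interior, then the cluster points lie in $\mathcal E$, and $d(x_i^n,\mathcal E)\to0$. ∎
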